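# Time Resolution Yields Spatial Resolution: Dose Thresholds for Focused Ion Beam Microscopy of Grains with Random Yields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-resolved measurement is known to reduce the effect of source shot noise in focused ion beam microscopy. We prove that it can also change the law relating dose to spatial resolution. The sample is an unknown mosaic of regular grains of diameter $r$, unaltered by the beam. Its secondary electron yields are drawn independently from a density that is bounded above and below. The beam is known, is Gaussian or diffraction limited, and is $q$ times wider than a grain, where $q$ is a fixed power of $1/r$. As $r\to0$, we determine up to polylogarithmic factors the logarithm of the dose at which the image becomes recoverable in $L^1$.

For two-dimensional images with bounded yields and a Gaussian beam, this logarithm is $q^2$ for conventional measurement and $q$ for time-resolved measurement. With a diffraction-limited beam, conventional measurement fails at every dose, while time-resolved measurement succeeds at log-dose $q^2$. The same formula covers intermediate time resolutions. For continuous-time measurement it also covers growing yields, and yields of order $q^4$, up to logarithms, allow any fixed accuracy at polynomial dose. Below the threshold, no adaptive scan is asymptotically better than ignoring the data, even if the grain boundaries are known. The results hold for direct detection and for indirect detection with a known, light-tailed gain distribution. They are asymptotic and make no claim about the doses in present use.

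## I. Introduction

A focused ion beam (FIB) microscope forms an image from the secondary electrons (SEs) that ions release from a sample. Its accuracy is limited by the dose and by the width of the beam. These two limits are usually treated separately. The dose sets the noise level, and the beam blurs the SE yield by convolution. In that description, a Gaussian beam of width $\sigma$ resolves detail of size about $\sigma/\sqrt{\log\lambda}$ at dose $\lambda$, as in classical deconvolution [6]. A diffraction-limited beam conveys nothing above its cutoff frequency.

Peng et al. [2] proposed *time-resolved* (TR) measurement, in which a dwell period is read out in many short pieces. Peng, Murray-Bruce, and Goyal [1] gave it continuous- and discrete-time models. For one pixel of yield $\eta$, they showed that time resolution raises the Fisher information per ion from the high-dose value $1/(\eta+\eta^2)$ to $1/\eta-e^{-\eta}$. They also examined how the benefit depends on the yield and on the fineness of the readout. Later work treated error exponents and imperfect detectors [3] and demonstrated dose savings in experiments [4]. These analyses have no spatial variable.

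The closest work to ours is that of Choudhary, Agarwal, and Goyal [5]. They observed that each ion lands at a single random point of the beam cross section, so its SE count follows a mixture of Poisson distributions. A convolution captures only the mean of this mixture. They used the mixture to localize an edge, with error reductions by factors of a few.

We ask how fine an entire unknown image can be and still be recovered, given the dose, the time resolution, and the yield. We answer this for mosaics of grains with independent yields. This model is suggested by polycrystals, where ion channeling makes the yield depend on the orientation of each grain [7].

The mechanism is as follows. TR data determine blurred versions of many nonlinear functions of the yield. They therefore give a blurred view of the *graph* of the image, which has one more dimension than the image. Grains that overlap under the beam are usually far apart in this graph, and each can then be reconstructed separately.

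Several ingredients have precedents.

- Isolating features in an additional coordinate is the principle of Betzig's proposal for optical super-resolution [8]. Cumulants are used for super-resolution in [9].
- Marx et al. [10] approximate a function from moments of the measure on its graph.
- Polynomial certificates are standard in sparse deconvolution [11].
- Moment matching gives lower bounds for Poisson mixtures [12] and for coarsely sampled compound Poisson processes [13].

Statistically, our model is a regression with Berkson error. Gaussian errors of this type lead to logarithmic rates over smoothness classes [14]. We are not aware of an earlier proof that time resolution changes the exponent in a dose–resolution law.

### A. Main Contributions

All results are for the model of Section II, and thresholds are determined up to polylogarithmic factors.

- *A resolution law.* One formula gives the threshold for conventional, discrete-time, and continuous-time measurement at bounded yield. It also covers continuous-time measurement at growing yield. For a Gaussian beam in two dimensions at bounded yield, time resolution improves the resolvable grain size from $\sigma/\sqrt{\log\lambda}$ to $\sigma/\log\lambda$.
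- *An estimator that attains the law.* It solves a convex moment-fitting problem, or deconvolves linearly when that already suffices. It needs neither the grain shapes nor the density of the yields.
- *A matching impossibility result.* Below the threshold, the error is asymptotically that of using no data. This holds for every adaptive scan, every admissible mosaic, and every admissible yield density.

### B. Outline

Section II gives the models and the main theorem. Section III constructs and analyzes the estimator. Section IV proves the lower bound, and Section V concludes. The appendices prove two technical lemmas.

## II. Measurement Models and Resolution Limit

### A. Physical Abstractions

The field of view is the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$, with $d\ge1$. For points and frequencies, $|\cdot|$ is the maximum norm, and for sets it is volume. Fix $0<a<b$, $\alpha\in(0,1)$, and a large constant $K$.

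*Sample.* The torus is partitioned into Borel grains $G_1,\dots,G_N$ that satisfy
$$
\operatorname{diam}G_i\le r,\qquad |G_i|\ge r^d/K,\qquad
|\{x\in G_i:\operatorname{dist}(x,G_i^c)\le tr\}|\le Ktr^d\quad(t>0). \tag{1}
$$
Pixel grids qualify, as do mosaics of convex grains with diameter at most $r$ and volume comparable to $r^d$. For small $r$ we have $|G_i|\le r^d$ and $r^{-d}\le N\le Kr^{-d}$.

The image is $\eta(x)=\eta_i$ for $x\in G_i$. The $\eta_i$ are independent, with a common density on $[a,b]$ that takes values in $[1/K,K]$. The SE yield at $x$ is $\kappa\eta(x)$, where the known scale $\kappa$ satisfies $1\le\kappa\le r^{-K}$. By *bounded yield* we mean $\kappa=1$.

*Beam.* Ions arrive as a Poisson process, and the total dose for the whole image is $\lambda\ge1/r$. An ion aimed at $u$ lands at $x$ with density $k(u-x)$ and releases a $\operatorname{Poisson}(\kappa\eta(x))$ number of SEs. Ions act independently and do not alter the sample.

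The beam has width $\sigma=r^\alpha$ and Fourier coefficients $\hat k(\omega)=H(\sigma\omega)$ for $\omega\in\mathbb Z^d$. Here $H$ is the characteristic function of a fixed, known density on $\mathbb R^d$. The beam is *Gaussian* if $H(\xi)=e^{-\|\xi\|_2^2}$ and *diffraction limited* if $H(\xi)=0$ for $|\xi|\ge1$.

*Detector.* Each SE contributes an independent voltage. Its distribution is fixed and known, has mean $1$, and has a finite moment generating function near $0$. Direct detection is the case in which this voltage always equals $1$.

### B. Measurement Models

The following are spatial versions of the models in [1].

- *Continuous-time time-resolved (CTTR):* Observe the time and total voltage of each ion whose total voltage is nonzero.
- *Discrete-time time-resolved (DTTR):* The dose is split into subacquisitions, each with a fixed beam position and a dose of at least $\tau\ge1$. Observe the total voltage of each subacquisition.
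- *Conventional:* DTTR measurement with $\tau\ge\sqrt\lambda$. This includes reading each pixel of a uniform raster once, provided there are at most $\sqrt\lambda$ pixels.

A scan is *adaptive* if beam positions and subacquisition doses may depend on earlier observations. Scans may be randomized.

### C. Resolution Limit

Write
$$
q=\sigma/r,\qquad \ell=\log(1/r),\qquad L=\log\lambda .
$$
Thus $\ell$ is a constant multiple of $\log q$. Define
$$
B=\begin{cases}\sqrt L,&\text{Gaussian beam};\\ 1,&\text{diffraction-limited beam},\end{cases}
\qquad
D=\begin{cases}L+\sqrt{\kappa L},&\text{CTTR};\\ L/\log(e\tau),&\text{DTTR},\end{cases}
$$
and define the *resolving power*
$$
Q=B\,D^{1/d}. \tag{2}
$$
Roughly, $B/\sigma$ is the usable spatial bandwidth, and $D$ is the number of functions of the yield that can be measured. The error of the best estimate made without data is $R_0=\min_y\mathrm E|\eta_1-y|$. It is bounded below by a positive constant.

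Constants $c,C>0$ depend only on $d,a,b,\alpha,K,H$, and the detector. Each $o(1)$ refers to $r\to0$ and is uniform in the mosaic, the yield density, $\lambda$, $\tau$, and $\kappa$. Errors are averaged over the yields, the scan, and the data.

**Theorem 1.** *For either beam type, and for CTTR or DTTR measurement, the following hold.*

*(i) Suppose $Q\ge q\ell^{9}$. In the DTTR case, suppose also that $\tau\le\sqrt\lambda$. There are a nonadaptive scan and an estimator, neither depending on the mosaic or the yield density, with the following property. For each $\delta>0$ there is a constant $A$ such that*
$$
\mathrm E\|\widehat\eta-\eta\|_1\le\delta+o(1)\qquad\text{whenever }\lambda\ge r^{-A}.
$$
*In particular, the error tends to $0$ if $L/\ell\to\infty$.*

*(ii) Suppose $Q\le q\ell^{-9}$. In the DTTR case, suppose also that $\kappa^2\le\tau\le\lambda$. Every adaptive scan and every estimator, even with knowledge of the mosaic and the yield density, satisfy*
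$$
\mathrm E\|\widehat\eta-\eta\|_1\ge R_0-o(1).
$$

Solving $Q=q$ gives Table I. In its first row, recovery is attained at $\tau=\sqrt\lambda$, and the lower bound holds for all $\tau\ge\sqrt\lambda$.

**Table I.** Critical value of $\log\lambda$ for $d=2$, up to powers of $\log q$.

| Measurement | Gaussian beam | Diffraction-limited beam |
|---|---|---|
| Conventional, $\kappa=1$ | $q^2$ | no dose suffices |
| DTTR, $\kappa=1$, $\log\tau=q^\beta$, $0\le\beta\le2$ | $q^{1+\beta/2}$ | $q^{2+\beta}$ |
| CTTR, $\kappa=1$ | $q$ | $q^2$ |
| CTTR, $1\le\kappa\le q^4$ | $\min\{q,(q^4/\kappa)^{1/3}\}$ | $\min\{q^2,q^4/\kappa\}$ |

In dimension $d$, with a Gaussian beam and bounded yield, time resolution lowers the critical log-dose from $q^2$ to $q^{2d/(d+2)}$.

The separation is larger at high yield. If $\kappa\ge(q\ell^9)^{2d}$, CTTR measurement reaches any fixed accuracy at a dose polynomial in $q$. At the same yield, conventional measurement with $\tau\ge\kappa^2$ still needs log-dose $q^2$, up to logarithms, with a Gaussian beam. It always fails with a diffraction-limited beam.

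## III. Estimation from Time-Resolved Measurements

### A. Measurement Distributions

For complex $z$, define
$$
\Psi_u(z)=\int k(u-x)\big(e^{\kappa\eta(x)z}-1\big)\,dx=\sum_{j\ge1}\frac{(\kappa z)^j}{j!}\,(k*\eta^j)(u). \tag{3}
$$
Given the sample, an SE count $X$ collected at beam position $u$ satisfies
$$
\mathrm E(1+z)^X=\begin{cases}1+\Psi_u(z),&\text{for one ion};\\ \exp(\tau\Psi_u(z)),&\text{for a subacquisition of dose }\tau.\end{cases} \tag{4}
$$

Let $\mathcal M$ be the moment generating function of the voltage of one SE. Since $\mathcal M'(0)=1$, on a small disc $|z|\le z_0$ there is an analytic function $\zeta(z)=z+O(z^2)$ with $\mathcal M(\zeta(z))=1+z$. The total voltage $Y$ of $X$ SEs then satisfies
$$
\mathrm E[e^{\zeta(z)Y}\mid X]=(1+z)^X,\qquad
\mathrm E[|e^{\zeta(z)Y}|^2\mid X]=(1+z_*)^X, \tag{5}
$$
where $z_*=\mathcal M(2\operatorname{Re}\zeta(z))-1=2\operatorname{Re}z+O(|z|^2)$.

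### B. Estimators

Let $\mu$ be the distribution of $(x,\eta(x))$ for uniform $x\in\mathbb T$. Call a probability measure on $\mathbb T\times[a,b]$ *admissible* if its first marginal is uniform. We use two families of functions of the yield:
$$
v_j(y)=T_j\!\Big(\frac{2y-a-b}{b-a}\Big),\ \ 0\le j\le J,
\qquad\text{or}\qquad
v_j(y)=e^{\mathrm i\pi jy/(b-a)},\ \ |j|\le J, \tag{6}
$$
where $T_j$ is the Chebyshev polynomial. The *moments of order $(W,J)$* of a measure $\nu$ are
$$
\nu[\omega,j]=\int e^{-2\pi\mathrm i\omega\cdot x}v_j(y)\,d\nu(x,y),\qquad|\omega|\le W .
$$

**Lemma 1.** *Let $W_0=c_0B/\sigma$ and $J_0=c_0D/\ell$, where $c_0$ is a small enough constant. In the DTTR case, assume $\tau\le\sqrt\lambda$. Let $W\le W_0$ and $1\le J\le\min\{J_0,r^{-d-1}\}$. For small $r$ and one of the families (6), a nonadaptive scan estimates each moment of $\mu$ of order $(W,J)$ with root-mean-square (RMS) error at most $\lambda^{-1/15}$. For the polynomial family with $J=1$, this holds regardless of $J_0$.*

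*Proof.* Condition on the sample. We first build unbiased estimates of $(k*v_j(\eta))(u)$, with RMS value at most $\lambda^{1/20}$, from one batch of data taken at $u$.

*DTTR measurement.* A batch consists of $J$ subacquisitions $Y_1,\dots,Y_J$, each of dose $\tau$. Put $Z_p(Y)=\partial_z^pe^{\zeta(z)Y}|_{z=0}$. On the circle $|z|=c/(\tau\kappa)$, (3)–(5) give $\mathrm E|e^{\zeta(z)Y}|^2\le C$. By Cauchy's formula, $Z_p(Y)$ has RMS value at most $(C\tau\kappa p)^p$ and mean $\partial_z^p\exp(\tau\Psi_u(z))|_{z=0}$. Define
$$
\widehat c_j=\frac1{\tau\kappa^j}\sum_{\{S_1,\dots,S_n\}}(-1)^{n-1}(n-1)!\prod_{l=1}^nZ_{\#S_l}(Y_l),
$$
where the sum runs over set partitions of $\{1,\dots,j\}$, with blocks ordered by their least elements.

By independence, the moment–cumulant formula, and (3), we have $\mathrm E\,\widehat c_j=(k*\eta^j)(u)$. There are at most $j^j$ partitions, so $\widehat c_j$ has RMS value at most $(C\tau j^3)^j$. The absolute values of the coefficients of the polynomial $v_j$ sum to at most $C^j$. The resulting estimate of $(k*v_j(\eta))(u)$ therefore has RMS value at most
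$$
(C\tau J^3)^J\le\exp\big(CJ\ell\log(e\tau)\big)\le\lambda^{1/20}.
$$
For $J=1$, the estimate $\widehat c_1=Y_1/(\tau\kappa)$ has RMS value at most $C$, with no condition on $J_0$.

*CTTR measurement.* If $\kappa\le L$, then $D\le2L$, and we use the preceding construction with $\tau=1$. That construction also gives the assertion about $J=1$.

If $\kappa>L$, then $D\le2\sqrt{\kappa L}\le2\kappa$, and we use the exponential family. Put $\xi=\pi j/(b-a)$ and $z=\mathrm i\xi/\kappa$, so that $|z|\le z_0$. A batch is one dwell period of unit dose. Form
$$
1+\sum\big(e^{\zeta(z)Y}-1\big),
$$
where the sum is over the voltages $Y$ of the individual ions. Unobserved ions contribute zero. By (4) and (5), the mean is $1+\Psi_u(z)=(k*v_j(\eta))(u)$. Since $z$ is imaginary, $z_*=O(\xi^2/\kappa^2)$. The second moment is thus at most $C\exp(C\xi^2/\kappa)\le\lambda^{1/10}$.

*Averaging.* In either case the dose allows at least $\lambda^{1/3}$ batches. Take them at independent uniform positions $U$. Multiply each estimate by $e^{-2\pi\mathrm i\omega\cdot U}/\hat k(\omega)$ and average. The result is unbiased for $\mu[\omega,j]$. For small $c_0$ we have $|\hat k(\omega)|\ge\lambda^{-1/20}$ when $|\omega|\le W_0$. Hence the RMS error is at most $\lambda^{1/20+1/20-1/6}=\lambda^{-1/15}$. ∎

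The *graph estimator* selects an admissible $\widehat\nu$ that minimizes, to within $1/\lambda$, the largest difference between its moments and the estimated moments. This is a convex problem. A measurable selection can be made from any countable set of admissible measures with dense moment vectors. The output is the conditional mean
$$
\widehat\eta(x)=\int y\,\widehat\nu(dy\mid x). \tag{7}
$$

Write $\Delta(\nu)=\max_{\omega,j}|\nu[\omega,j]-\mu[\omega,j]|$. When $W\le1/r$, there are at most $r^{-C}$ moments. Since $\mu$ is admissible, Lemma 1 gives
$$
\mathrm E\,\Delta(\widehat\nu)\le r^{-C}\lambda^{-1/15}. \tag{8}
$$

### C. Analyzing the Graph Estimator

For each grain we construct a test function with three factors. Two of them isolate the grain in position and in yield, and the third captures its shape.

The isolating factors use the classical Chebyshev needle. For an integer $n\ge1$ and $0<t\le1$, let
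$$
p_{n,t}(s)=\left(\frac{T_n(1+t^2-s^2)}{T_n(1+t^2)}\right)^2,\qquad|s|\le1 .
$$
This is a polynomial of degree $2n$ in $s^2$. The polynomial $T_n$ is bounded by $1$ on $[-1,1]$ and increasing on $[1,\infty)$. Also, $T_n(1+t^2)\ge\frac12(1+t)^n\ge\frac12e^{nt/2}$. Therefore
$$
0\le p_{n,t}\le1,\qquad p_{n,t}(0)=1,\qquad p_{n,t}(s)\le4e^{-nt}\ \text{ for }t\le|s|\le1. \tag{9}
$$

The shape factor comes from the next lemma, proved in Appendix A. Its degree does not grow as $r\to0$. Fix a point $x_i$ in each grain.

**Lemma 2.** *For each $\delta\in(0,1)$ there is an integer $M$ with the following property. For small $r$ and each $i$, there is a real trigonometric polynomial $P_i$, of degree at most $M$ in each variable, such that:*

- *$P_i(x)\le\mathbb 1_{G_i}(x)$ whenever $|x-x_i|\le1/4$;*
- *$|P_i|\le r^{-M}$ on $\mathbb T$, and $|P_i|\le1$ on $G_i$;*
- *$\int_{G_i}P_i\ge(1-\delta)|G_i|$.*

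**Lemma 3.** *Let $\ell^2\le W\le1/(r\ell)$ and $\ell^2\le J\le r^{-d-1}$. For either family (6) and each $\delta\in(0,1)$, there is a constant $C_\delta$ such that the graph estimator satisfies*
$$
\mathrm E\|\widehat\eta-\eta\|_1\le C\delta+o(1)+\frac{C_\delta\,\ell^{d+1}}{(Wr)^dJ}+r^{-C_\delta}\,\mathrm E\,\Delta(\widehat\nu). \tag{10}
$$

*Proof.* Take $M$ from Lemma 2, and put
$$
n=\lfloor W/4\rfloor,\qquad n'=\lfloor J/4\rfloor,\qquad t=\frac{(M+d+1)\ell}{n},\qquad h=\frac{(M+d+1)\ell}{n'} .
$$
Then $t\ge r$, and both $t$ and $h$ tend to $0$. Let $I_i=\{y:|y-\eta_i|\le h(b-a)\}$.

Call grain $i$ *crowded* if some other grain meets $\{|x-x_i|\le t\}$ and has its yield in $I_i$. By (1), at most $C(t/r)^d$ grains meet that cube. Each has its yield in $I_i$ with probability at most $Ch$. So the total volume $V$ of the crowded grains satisfies
$$
\mathrm E\,V\le C(t/r)^dh\le\frac{C_\delta\,\ell^{d+1}}{(Wr)^dJ}. \tag{11}
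$$

Define the spatial needle
$$
\Phi_i(x)=\prod_{l=1}^dp_{n,t}\big(\sin\pi(x_l-x_{i,l})\big).
$$
Define the yield needle, for the polynomial and exponential families respectively, by
$$
\Theta_i(y)=p_{n',h}\Big(\frac{y-\eta_i}{b-a}\Big)
\qquad\text{or}\qquad
\Theta_i(y)=p_{n',h}\Big(\sin\frac{\pi(y-\eta_i)}{2(b-a)}\Big).
$$
The test function is $f_i(x,y)=P_i(x)\Phi_i(x)\Theta_i(y)$.

Its spatial degree is at most $M+2n\le W$, and $\Theta_i$ lies in the span of the $v_j$. The Chebyshev or Fourier coefficients of $\Theta_i$ are at most $2$ in absolute value, and the Fourier coefficients of $P_i\Phi_i$ are at most $r^{-M}$. Hence
$$
\Big|\int f_i\,d(\widehat\nu-\mu)\Big|\le r^{-M-C}\Delta(\widehat\nu). \tag{12}
$$

By (9) and the bound $|\sin\theta|\ge2|\theta|/\pi$ for $|\theta|\le\pi/2$,
$$
|f_i(x,y)|\le4r^{d+1}\qquad\text{if }|x-x_i|>t\ \text{ or }\ y\notin I_i. \tag{13}
$$
At all other points, $f_i\le\max\{P_i,0\}\le\mathbb 1_{G_i}$. Thus, on all of $\mathbb T\times[a,b]$,
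$$
f_i\le\mathbb 1_{G_i\times I_i}+4r^{d+1}. \tag{14}
$$

Suppose grain $i$ is not crowded. Then (13) applies at $(x,\eta(x))$ for every $x\notin G_i$, and
$$
\begin{aligned}
\widehat\nu(G_i\times I_i)
&\overset{(a)}\ge\int f_i\,d\mu-4r^{d+1}-r^{-M-C}\Delta(\widehat\nu)\\
&\overset{(b)}\ge\int_{G_i}P_i\Phi_i-8r^{d+1}-r^{-M-C}\Delta(\widehat\nu)\\
&\overset{(c)}\ge(1-\delta-C/\ell)|G_i|-8r^{d+1}-r^{-M-C}\Delta(\widehat\nu).
\end{aligned}
$$
Here (*a*) uses (12) and (14), and (*b*) uses (13) and $\Theta_i(\eta_i)=1$. Step (*c*) uses Lemma 2 and Bernstein's inequality, which gives $|\Phi_i-1|\le CWr\le C/\ell$ on $G_i$.

The sets $G_i\times I_i$ are disjoint, and $N\le Kr^{-d}$. Summing over the uncrowded grains shows that $\widehat\nu$ puts mass at most
$$
\delta+V+o(1)+r^{-C_\delta}\Delta(\widehat\nu)
$$
outside their union. On the union, $|y-\eta(x)|\le h(b-a)=o(1)$. Since $\widehat\nu$ is admissible, Jensen's inequality gives $\|\widehat\eta-\eta\|_1\le\int|y-\eta(x)|\,d\widehat\nu$. Together with (11), this proves (10). ∎

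### D. Proof of Theorem 1(i)

The hypothesis $Q\ge q\ell^9$ gives
$$
(W_0r)^dJ_0=c_0^{d+1}(Q/q)^d/\ell\ge c\,\ell^{9d-1}. \tag{15}
$$

Suppose first that $W_0<\ell/r$. Then $J_0\ge c\ell^{8d-1}$. Use the graph estimator with
$$
W=\lfloor\min\{W_0,1/(r\ell)\}\rfloor,\qquad J=\lfloor\min\{J_0,r^{-d-1}\}\rfloor .
$$
These satisfy the conditions of Lemmas 1 and 3 for small $r$, because $W\ge c/\sigma$. Also $W\ge W_0/(2\ell^2)$, so (15) gives
$$
(Wr)^dJ\ge c\min\{\ell^{7d-1},1/r\}.
$$
This is of larger order than $\ell^{d+1}$. By (8) and (10), the error is at most $C\delta+o(1)+r^{-C_\delta-C}\lambda^{-1/15}$. Rescaling $\delta$ and taking $A$ large proves the claim.

Now suppose that $W_0\ge\ell/r$. Here linear deconvolution suffices. Lemma 1 with $J=1$ estimates the Fourier coefficients of $\eta$ up to degree $W=\lfloor\ell/r\rfloor$. Let $\widehat\eta$ be their product Fejér mean.

By (1), $\|\eta(\cdot+v)-\eta\|_1\le C|v|/r$. The Fejér kernel has mass $O(\ell^{-1/2})$ outside $\{|v|\le r\ell^{-1/2}\}$. So the bias is $O(\ell^{-1/2})$ in $L^1$. The estimation errors contribute at most $r^{-C}\lambda^{-1/15}$ in expectation. ∎

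## IV. Limits for Arbitrary Scans

The lower bound has two parts. The data depend on the sample essentially only through moments of bounded order. These moments, even when known exactly, say almost nothing about a typical grain.

We may assume direct detection, since voltages can be simulated from SE counts. Throughout this section, moments refer to the polynomial family in (6).

### A. Reduction to Moments

**Lemma 4.** *Consider CTTR measurement, or DTTR measurement with $\kappa^2\le\tau\le\lambda$. There are positive integers $W\le CB/\sigma$ and $J\le C\ell D$ with the following property. If two images $\eta,\eta':\mathbb T\to[a,b]$ have the same moments of order $(W,J)$, then under any adaptive scan their data distributions are within $C/\lambda$ in total variation.*

*Proof.* Put $\varepsilon=\lambda^{-K-6}$. Choose $W=\lceil CB/\sigma\rceil$ so that $\sum_{|\omega|>W}|\hat k(\omega)|\le\varepsilon$. For a Gaussian beam this is possible because the sum is at most $C\sigma^{-d}e^{-\sigma^2W^2/2}$. For a diffraction-limited beam the sum is zero. Thus $k$ is uniformly within $\varepsilon$ of a trigonometric polynomial of degree $W$.

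Take $z=e^{\mathrm is}-1$ with $s$ real, so that $|z|\le2$ and $\operatorname{Re}z=-|z|^2/2$. Let $e_J(z)$ be the best uniform error in approximating $e^{\kappa yz}$ on $[a,b]$ by a polynomial in $y$ of degree at most $J$. The zero polynomial and the Taylor polynomial give
$$
e_J(z)\le\min\big\{e^{-\kappa a|z|^2/2},\ (e\kappa b|z|/J)^J\big\}. \tag{16}
$$
The second bound uses $|e^w-\sum_{j<J}w^j/j!|\le|w|^J/J!$ for $\operatorname{Re}w\le0$. A best approximating polynomial is bounded by $2$ on $[a,b]$. Substituting it in (3) and using the equality of moments gives, for every $u$,
$$
|\Psi_u(z)-\Psi'_u(z)|\le2e_J(z)+4\varepsilon. \tag{17}
$$

*CTTR measurement.* Take $J=\lceil C(L+\sqrt{\kappa L})\rceil$ with $C$ large. If the first bound in (16) exceeds $\varepsilon$, then $\kappa|z|=O(\sqrt{\kappa L})$, and the second bound is at most $e^{-J}\le\varepsilon$. By (4), the two characteristic functions of the SE count of one ion differ by at most $6\varepsilon$.

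*DTTR measurement.* We have $\operatorname{Re}\Psi_u(z)\le e^{-a|z|^2/2}-1\le-c|z|^2$, and the same holds for $\Psi'_u$. For any dose $\tau'\in[\tau,\lambda]$,
$$
\big|e^{\tau'\Psi_u(z)}-e^{\tau'\Psi'_u(z)}\big|
\overset{(a)}\le\lambda\big(2e_J(z)+4\varepsilon\big)e^{-c\tau|z|^2}
\overset{(b)}\le2\lambda\Big(\frac{C\kappa^2}{\tau J}\Big)^{J/2}+4\lambda\varepsilon .
$$
Step (*a*) uses (17), and step (*b*) maximizes over $|z|$ using (16).

Take $J=\lceil C'L/\log(e\tau/\kappa^2)\rceil$ with $C'$ large. Since $\tau\le\lambda$, we have $J\ge C'/2\ge eC$. The last display is then at most
$$
2\lambda\big(\kappa^2/(e\tau)\big)^{J/2}+4\lambda\varepsilon\le6\lambda\varepsilon .
$$
Also $\log(e\tau)\le(1+2K\ell)\log(e\tau/\kappa^2)$, so $J\le C\ell D$.

*Coupling.* In both cases, Fourier inversion shows that the two probability mass functions of a single count differ pointwise by at most $6\lambda\varepsilon$. Each has mean at most $b\kappa\lambda\le b\lambda^{K+1}$. Sum the pointwise bound up to $\lambda^{K+3}$ and apply Markov's inequality beyond that point. The total variation distance is at most $C\lambda^{-2}$.

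Couple the two experiments one count at a time. Use the same scan randomness and, for CTTR measurement, the same ion arrival times. The scans agree until the first disagreement of counts. The expected number of counts is at most $\lambda$, so a disagreement occurs with probability at most $C/\lambda$. ∎

Lemma 4 also shows why Theorem 1(i) needs diversity among the yields. Consider a checkerboard with values $a$ and $b$ and cells of side about $r$, and the checkerboard with these values exchanged. Their moments agree for every $J$ when $W<c/r$. Even CTTR measurement cannot tell them apart when $B\le cq$.

### B. Information in the Moments

Having fewer equations than unknowns does not by itself give a lower bound. The moments are nonlinear in the yields, and one exact real number can encode coarse values of many unknowns. The next lemma, proved in Appendix B, rules this out.

**Lemma 5.** *Let $W,J\ge1$, and suppose that $m=(2W+1)^dJ\le C\ell^{-8}r^{-d}$. For any known mosaic and yield density, every randomized function $\widehat\eta$ of the exact moments of order $(W,J)$ satisfies $\mathrm E\|\widehat\eta-\eta\|_1\ge R_0-o(1)$.*

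### C. Proof of Theorem 1(ii)

Clipping to $[a,b]$ does not increase the error, so assume that $\widehat\eta$ takes values in $[a,b]$. Take $W$ and $J$ from Lemma 4. Then
$$
m\le C\ell\,(Q/q)^dr^{-d}\le C\ell^{-8}r^{-d}.
$$
Draw $\eta'$ from the conditional distribution of the image given the moments of $\eta$, conditionally independently of $\eta$. Run the scan and the estimator on $\eta'$, and call the output $\widehat\eta'$.

This output is a randomized function of the moments of $\eta$. Lemma 5 therefore gives $\mathrm E\|\widehat\eta'-\eta\|_1\ge R_0-o(1)$. By Lemma 4, this expectation differs from $\mathrm E\|\widehat\eta-\eta\|_1$ by at most $C/\lambda$. ∎

## V. Conclusion

For mosaics with independent yields, recovery is governed by a count. The beam passes about $(B/\sigma)^d$ spatial modes, and the readout supplies about $D$ functions of the yield for each mode. Up to logarithmic factors, recovery becomes possible when the product of these numbers reaches the number of grains. Conventional measurement has bounded $D$, while time resolution lets $D$ grow with the dose and the yield.

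This gives spatial answers to two questions considered in [1]. At bounded yield, the time resolution enters only through $\log\tau$. Subacquisitions containing polynomially many ions in $q$ therefore already attain the continuous-time exponent. High yield increases the advantage of continuous-time measurement and can make the required dose polynomial.

Some cases remain open. We have not closed the polylogarithmic gap, proved recovery for $\tau>\sqrt\lambda$, or determined the DTTR threshold for growing $\kappa$ when $\tau<\kappa^2$. The model assumes an exactly known beam and constant yield within each grain, and it omits sputtering. At bounded yield, the critical doses grow faster than any power of $q$. How much of the gain survives at doses that real samples tolerate is a separate question.

## Appendix A: Proof of Lemma 2

Write $G=G_i$ and translate so that $x_i=0$. Put $t=\delta/(2K^2+3)$, and define
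$$
z(x)=\frac1{2\pi r}\big(\sin2\pi x_1,\dots,\sin2\pi x_d\big).
$$
This map is injective on $\{|x|\le1/4\}$ and sends $G$ into $[-1,1]^d$. On $\mathbb R^d$, let
$$
g(z)=\min\big\{1,\operatorname{dist}(z,\mathbb R^d\setminus z(G))/t\big\}.
$$
Then $g$ is $(1/t)$-Lipschitz, and $0\le g(z(x))\le\mathbb 1_G(x)$ for $|x|\le1/4$.

For small $r$, each coordinate of $z(x)$ has derivative at least $1/(2r)$ on $\{|x|\le r\}$. Hence $g(z(x))=1$ whenever $\operatorname{dist}(x,G^c)>2tr$. By (1),
$$
\int_Gg(z(x))\,dx\ge(1-2K^2t)|G|. \tag{18}
$$

Bernstein approximation gives a polynomial $\Pi$ with $|\Pi-g|\le t$ on $[-2,2]^d$. Its degree and coefficients are bounded in terms of $t$ and $d$ alone. Set
$$
P(z)=\Pi(z)-t-\sum_{l=1}^d(2z_l/3)^{2n}.
$$
Choose $n$, depending only on $t$ and $d$, so that the sum is at most $t$ for $|z|\le1$ and at least $|\Pi(z)|$ for $|z|\ge2$. Then $P\le g$ on $\mathbb R^d$, and $P\ge g-3t$ on $[-1,1]^d$.

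Take $P_i(x)=P(z(x))$. This is a trigonometric polynomial of bounded degree, and it satisfies the first assertion of the lemma. On $G$ it takes values in $[-1,1]$, and (18) gives the third assertion. Finally, $|z(x)|\le1/r$, so $|P_i|\le r^{-M}$ for a large enough constant $M$. ∎

## Appendix B: Proof of Lemma 5

We set aside a small random set of grains and reveal their yields almost exactly. The remaining uncertainty in those yields spreads the moments in every direction. This limits the information that the moments carry about all other grains. A change of variable is needed first, because polynomials can concentrate near the ends of $[a,b]$, where few yields fall.

### A. Change of Variable

Write $\eta_i=\frac{a+b}2+\frac{b-a}2\cos\theta_i$ with $\theta_i\in[0,\pi]$. The density of $\theta_i$ lies between $c\sin\theta$ and $C\sin\theta$. Call the interval $\{\theta:\sin\theta\ge1/\ell\}$ the *core*. It has probability $1-o(1)$.

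Let $n=\lceil(d+1)\ell^2\rceil$, let $C_1$ be a large integer constant, and define
$$
\chi(\theta)=\big(1-\tfrac12p_{n,1/\ell}(\sin\theta)\big)^{C_1J}.
$$
This is an even trigonometric polynomial with $0<\chi\le1$. By (9) and $J\le r^{-d}$, we have $\chi\ge1/2$ on the core for small $r$.

By Bernstein's inequality, $p_{n,1/\ell}(\sin\theta)\ge1/2$ within distance $1/(8n)$ of $0$ or $\pi$. On these two end intervals, $\chi\le(3/4)^{C_1J}$.

Every sine polynomial $s$ of degree at most $J$ satisfies
$$
\|s\|_\infty^2\le e^{CJ}\int_{\pi/3}^{2\pi/3}s^2\le4e^{CJ}\int_0^\pi(\chi s)^2 .
$$
For the first inequality, write $s(\theta)=P(\cos\theta)\sin\theta$ and expand $P$ in the Legendre polynomials of $[-1/2,1/2]$. On $[-1,1]$, these grow at most exponentially in their degree.

For large $C_1$, the end intervals therefore contribute at most half of $\int_0^\pi(\chi s)^2$. Elsewhere, the density of $\theta_i$ is at least $c\ell^{-2}$. Hence
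$$
\mathrm E\big[(\chi s)^2(\theta_i)\big]\ge c\ell^{-2}\int_0^\pi(\chi s)^2 . \tag{19}
$$

Let $\mathbf s=(s_1,\dots,s_J)$ be a basis of the sine polynomials of degree at most $J$ that is orthonormal in $L^2([0,\pi],\chi^2d\theta)$. The functions $\chi s_j$ are orthonormal sine polynomials of degree at most $J'=(4nC_1+1)J\le C\ell^2J$. Bessel's inequality gives
$$
\|\chi(\theta)\mathbf s(\theta)\|_2^2\le J'\qquad\text{for all }\theta. \tag{20}
$$
Put $\mathbf S(\theta)=\int_{\pi/2}^\theta\mathbf s$. Its components and the constant $1$ span the polynomials of degree at most $J$ in $\cos\theta$.

Let $\boldsymbol\varphi$ be the standard real orthonormal basis of the trigonometric polynomials on $\mathbb T$ with frequencies $|\omega|\le W$. Set $w_i=r^{-d}\int_{G_i}\boldsymbol\varphi$. Its entries are at most $\sqrt2$ in absolute value. Knowing the moments is equivalent to knowing
$$
F=\sum_{i=1}^Nw_i\otimes\mathbf S(\theta_i)\in\mathbb R^m .
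$$

Use the coordinates $t_i=\int_0^{\theta_i}d\theta/\chi(\theta)$. Then
$$
\gamma_i:=\partial F/\partial t_i=w_i\otimes(\chi\mathbf s)(\theta_i).
$$
For small $r$, (20), the bound on $m$, and Bernstein's inequality give
$$
\|\gamma_i\|_2^2\le C\ell^2m\le N,\qquad J'\le N,\qquad\|\partial\gamma_i/\partial t_i\|_2\le N^{3/2}. \tag{21}
$$

### B. A Small Set of Grains Spans All Directions

Let $\varphi$ be a real trigonometric polynomial with frequencies $|\omega|\le W$ and $\|\varphi\|_2=1$. Let $\bar\varphi$ be obtained by averaging $\varphi$ over each grain. By (1) and Parseval's identity,
$$
\|\varphi-\bar\varphi\|_2^2\le Kr^{-d}\int_{|v|\le r}\|\varphi(\cdot+v)-\varphi\|_2^2\,dv\le C(Wr)^2=o(1).
$$
Thus
$$
\sum_i\Big(r^{-d}\int_{G_i}\varphi\Big)^2\ge K^{-1}r^{-d}\|\bar\varphi\|_2^2\ge cr^{-d}.
$$
Equivalently, $\sum_iw_iw_i^{\mathsf T}\succeq cr^{-d}I$.

Form a set $\mathcal D$ by including each index with probability $1/\ell$, independently of everything else. By (19),
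$$
\mathrm E\sum_{i\in\mathcal D}\gamma_i\gamma_i^{\mathsf T}\succeq c\ell^{-3}r^{-d}I .
$$

We use the matrix Chernoff inequality [15] in the following form. Suppose independent positive semidefinite $m\times m$ matrices have norms at most $R$, and the expectation of their sum is at least $\Lambda I$. Then their sum is at least $\frac12\Lambda I$, except with probability at most $me^{-\Lambda/(8R)}$.

By (21), we may take $\Lambda/R\ge c\ell^{-5}r^{-d}/m\ge c\ell^3$. Since $m\le r^{-d}$, it follows that
$$
\sum_{i\in\mathcal D}\gamma_i\gamma_i^{\mathsf T}\succeq4I\qquad\text{with probability }1-o(1). \tag{22}
$$

Divide the range of $t_i$ into equal cells of length $\rho\in[N^{-4}/2,N^{-4}]$. Let $\Gamma$ be the matrix with columns $\gamma_i$, $i\in\mathcal D$, each evaluated at the center of the cell that contains $t_i$. By (21), moving the $t_i$ within their cells changes this matrix by at most $N^{-2}$ in operator norm.

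So the event $\mathcal E=\{\Gamma\Gamma^{\mathsf T}\succeq I\}$ has probability $1-o(1)$. It depends only on $\mathcal D$ and the cells of its members.

On $\mathcal E$, choose $\mathcal S\subset\mathcal D$ of size $m$ to maximize $|\det\Gamma_{\mathcal S}|$, breaking ties by a fixed rule. By Cramer's rule, $\Gamma=\Gamma_{\mathcal S}U$ for a matrix $U$ with entries in $[-1,1]$. Since $\|U\|\le\sqrt{mN}\le N$, the least singular value of $\Gamma_{\mathcal S}$ is at least $1/N$.

### C. Information Bound

Let $\mathcal T$ be the set of $i\notin\mathcal D$ for which $\theta_i$ lies in the core. On $\mathcal E$, reveal the following side information $\Xi$:

- the sets $\mathcal D$ and $\mathcal T$;
- the cell of $t_i$ for each $i\in\mathcal D$;
- the exact yields of all grains outside $\mathcal S\cup\mathcal T$.

Condition on a value of $\Xi$. The unrevealed yields are independent, because $\mathcal S$ was chosen using only the cells. Those in $\mathcal T$ have the original distribution conditioned on the core, and those in $\mathcal S$ are conditioned on their cells.

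For $i\in\mathcal S$, the conditional density of $t_i$ is at most $C/\rho\le CN^4$. To see this, note that $|d\log\chi/dt_i|=|\chi'|\le J'$, so $\chi$ varies by a factor of at most $2$ on a cell. Also, by concavity, the maximum of $\sin\theta$ on a subinterval of $[0,\pi]$ is at most twice its average there.

Now also fix $\theta_{\mathcal T}$. On the product of the cells, the derivative of the map $t_{\mathcal S}\mapsto F$ is within $N^{-2}$ of $\Gamma_{\mathcal S}$. This domain is convex, so the map is injective. Its Jacobian determinant is at least $(2N)^{-m}$ in absolute value. Thus, given $\Xi$ and $\theta_{\mathcal T}$, the vector $F$ has a density bounded by $(CN^5)^m\le N^{6m}$.

Given $\Xi$ alone, $F$ lies in a known cube of side $N^2$. Indeed, $\chi\ge1/2$ on the core, so (20) bounds the total contribution of $\mathcal T$ to each coordinate by $CN^{3/2}$. By (21), the contribution of $\mathcal S$ varies by at most $1$.

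Mutual information is at most the average relative entropy of the conditional distributions with respect to any fixed reference distribution. Taking the uniform distribution on this cube as the reference gives, conditionally on $\Xi$,
$$
\sum_{i\in\mathcal T}I(\theta_i;F)\overset{(a)}\le I(\theta_{\mathcal T};F)\overset{(b)}\le8m\log N .
$$
Here (*a*) uses independence, and (*b*) uses the density and volume bounds just proved.

Let $\epsilon_i$ be the total variation distance between the conditional joint distribution of $(\theta_i,F)$ and the product of its marginals. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$
\sum_{i\in\mathcal T}|G_i|\,\epsilon_i\le r^d\sqrt{4Nm\log N}=o(1). \tag{23}
$$

We may assume that $\widehat\eta$ takes values in $[a,b]$. Conditioning on the core changes the distribution of $\eta_i$ by $o(1)$ in total variation. So for $x\in G_i$ with $i\in\mathcal T$,
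$$
\mathrm E\big[|\widehat\eta(x)-\eta_i|\ \big|\ \Xi\big]\ge R_0-o(1)-(b-a)\epsilon_i .
$$
Integrate over these grains, apply (23), and average over $\Xi$. The event $\mathcal E$ has probability $1-o(1)$, and the grains in $\mathcal T$ have expected total volume $1-o(1)$. This proves the lemma. ∎

## References

[1] M. Peng, J. Murray-Bruce, and V. K. Goyal, "Time-resolved focused ion beam microscopy: Modeling, estimation methods, and analyses," *IEEE Trans. Comput. Imaging*, vol. 7, pp. 547–561, 2021. arXiv:2011.08402.

[2] M. Peng, J. Murray-Bruce, K. K. Berggren, and V. K. Goyal, "Source shot noise mitigation in focused ion beam microscopy by time-resolved measurement," *Ultramicroscopy*, vol. 211, 2020.

[3] A. Agarwal, M. Peng, and V. K. Goyal, "Continuous-time modeling and analysis of particle beam metrology," *IEEE J. Sel. Areas Inform. Theory*, vol. 4, pp. 61–74, 2023.

[4] A. Agarwal et al., "Shot noise-mitigated secondary electron imaging with ion count-aided microscopy," *Proc. Natl. Acad. Sci. USA*, 2024. arXiv:2311.07003.

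[5] V. Choudhary, A. Agarwal, and V. K. Goyal, "Beam cross sections create mixtures: Improving feature localization in secondary electron imaging," arXiv:2508.09942, 2025.

[6] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[7] L. A. Giannuzzi and J. R. Michael, "Comparison of channeling contrast between ion and electron images," *Microsc. Microanal.*, vol. 19, 2013.

[8] E. Betzig, "Proposed method for molecular optical imaging," *Opt. Lett.*, vol. 20, 1995.

[9] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, and J. Enderlein, "Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI)," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[10] S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre, "Semi-algebraic approximation using Christoffel–Darboux kernel," *Constr. Approx.*, 2021. arXiv:1904.01833.

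[11] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[12] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[13] C. Duval, "When is it no longer possible to estimate a compound Poisson process?" *Electron. J. Statist.*, vol. 8, 2014.

[14] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design," *J. Multivariate Anal.*, vol. 101, 2010.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
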